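# LocalNewton with Any Number of Local Steps: Linear Convergence and the Sharp Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

In the LocalNewton method of Gupta et al., each of $K$ workers takes $L$ Newton steps on its own $s$ samples, and the models are then averaged. The original analysis gives a linear rate only for $L=1$. For larger $L$ it gives a descent inequality with an error of order $L/\sqrt s$. We prove global linear convergence for every $L$, at a rate per local step that does not depend on $L$. For condition number $Q$ and a line search capped at one, the error floor scales as $\min\{Q,\,1+Q^2/L\}/s$, so its worst case *decreases* with more local work. Lower bounds match the rate up to a constant and the floor up to a logarithm. With Lipschitz Hessians the floor is $\tilde O(s^{-2})$, and this exponent is also optimal. The required local sample size is dimension-free for linear models and linear in the dimension for general losses. A counterexample shows that this linear dependence is necessary, and that the original theorem for $L=1$ fails without it.

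## 1 Introduction

When latency dominates the cost of distributed training, it pays to compute more between two exchanges of messages. LocalNewton [1] does so with second-order steps. A worker uses only its own gradient, Hessian and line search, and it sends one vector every $L$ steps.

The theory in [1] does not show that these extra steps help. Its error term is proportional to $L$, and no linear rate is obtained for $L>1$. The authors ask for a better rate for general $L$ and for guarantees on their adaptive variant. This paper answers both questions without changing the algorithm.

**Our contributions.** Suppose the local objectives are $\mu$-strongly convex with condition number $Q$. Let $\Gamma$ bound the sample gradients along the run, and let $\Gamma_*$ bound them at the optimum only. The table omits logarithms, treats the Armijo parameter as a constant, and uses the largest step-size cap that each result allows.

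| Result | $L$ | Contraction per step | Error in the objective |
|---|---|---|---|
| [1, Thm. 4.3(2)] | $1$ | $1-\Theta(Q^{-3})$ | floor $Q^3\Gamma^2/(\mu\sqrt s)$ |
| [1, Thm. 4.4] | any | none | $L\Gamma^2/(\mu\sqrt s)$ added per round |
| Theorem 1 | any | $1-\Theta(Q^{-2})$ | floor $\min\{Q,1+Q^2/L\}\,\Gamma_*^2/(\mu s)$ |

1. *Linear convergence for all $L$.* Theorem 1 holds from any starting point and for all times at once. The number of rounds needed to reach the floor falls as $1/L$.
2. *Matching lower bounds.* Theorem 2 shows that the rate and the floor are sharp jointly in $s$, $L$, $Q$ and the step-size cap, for every $K\ge2$.
3. *Smooth losses.* With Lipschitz Hessians, Theorem 3 lowers the floor to $\tilde O(s^{-2})$ for every $L$.
4. *The role of the dimension.* The iterates depend on the random partition, so concentration at a fixed point, as used in [1], does not apply to them. Our proof accounts for this and needs more samples than [1] states. Theorem 4 shows that the sample size in [1] is insufficient.
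5. *Adaptivity.* Corollary 1 bounds the duration and final error of the local phase of Adaptive LocalNewton.

**Related Work.** Apart from [1], the closest analysis is that of COMRADE [2]. It treats $L=1$ with unit steps for linear models with a Lipschitz Hessian. Its local recursion has a floor of order $s^{-1/2}$ in distance, which Theorem 3 improves to $\tilde O(s^{-1})$. Bischoff et al. [3] study variants of LocalNewton experimentally. FedPM [4] proves a local superlinear rate by also transmitting Hessians, and leaves multiple local steps open. DANE [5], GIANT [6] and CEASE [7] exchange global gradients and have no floor. Our lower bounds do not apply to those methods.

Malinovsky et al. [8] prove linear convergence to a neighborhood for local iterations of contractive maps. A Newton step need not be a contraction under our assumptions. As $L\to\infty$, LocalNewton becomes one-shot averaging. For that estimator, Zhang, Duchi and Wainwright [9] obtained an $s^{-2}$ term by a second-order expansion, and [5] proved a lower bound using an asymmetric loss. We use the first idea in Theorem 3 and the second in the long-round case of Theorem 2.

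Several other tools are borrowed. Lemma 1 combines the usual damped Newton estimate [10] with the Łojasiewicz length argument [11]. The slow zigzag in Theorem 2 is related to the worst cases for line search along inexact directions [12]. Theorem 4 uses Feldman's device of exponentially many separated directions [13]. Dimension-free gradient concentration through Rademacher contraction follows [14].

## 2 Problem Formulation

**Notation.** Norms are Euclidean for vectors and spectral for matrices. We write $\operatorname{avg}_k$ for $\frac1K\sum_{k=1}^K$. For quantities $a_1,\dots,a_n$ and a set $S\subseteq[n]$, the symbol $a_S$ denotes their mean over $S$.

**Problem Setup.** The objective is $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$. Its minimizer is $w^*$, and $F(w)=f(w)-f(w^*)$.

**Data distribution at each worker.** Let $n=Ks$. A uniformly random partition $S_1,\dots,S_K$ of $[n]$ into blocks of size $s$ is drawn once, independently of the starting point. Worker $k$ holds $f^k=f_{S_k}$. Its gradient error is
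$$e^k(w)=\nabla f^k(w)-\nabla f(w).$$
Because the blocks form a partition, $\sum_ke^k(w)=0$ for all $w$.

## 3 Algorithms

### 3.1 LocalNewton

Fix $\beta\in(0,1/2]$ and a cap $\alpha^\star\in(0,1]$. In a *local step* from $w$, worker $k$ computes $g=\nabla f^k(w)$ and $p=\nabla^2f^k(w)^{-1}g$. It moves to $w-\alpha p$, where $\alpha$ is the largest number in $(0,\alpha^\star]$ satisfying
$$f^k(w-\alpha p)\le f^k(w)-\alpha\beta\,g^\top p.\tag{1}$$
In a *round*, all workers start from the same point and take $L$ local steps, and the master averages the results. Time $t$ counts local steps, and $\bar w_t$ is the average at a synchronization time $t$.

The analysis in [1] requires $\alpha^\star=O(Q^{-2})$, whereas its experiments use $\alpha^\star=1$. We allow every cap.

**Motivating Example (Least squares).** Let $K\ge2$, let $n$ be even, and let $\xi_i=\pm1$ sum to zero. Put $f_i(w)=(1+\xi_i/2)w^2-\xi_iw$, so that $f(w)=w^2$. Every step size is $\alpha^\star$. For any $L$, the iterates therefore converge to the mean of the local minimizers,
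$$\hat w=\operatorname{avg}_k\frac{\xi_{S_k}}{2+\xi_{S_k}}=-\operatorname{avg}_k\frac{\xi_{S_k}^2}{2(2+\xi_{S_k})}.$$
Since $\mathbb E\xi_{S_k}^2=\frac{n-s}{s(n-1)}\ge\frac1{2s}$, we get $\mathbb E|\hat w|\ge1/(12s)$ and $\mathbb EF(\hat w)\ge1/(144s^2)$. The first-order errors cancel, but a floor remains even for quadratics.

### 3.2 Adaptive LocalNewton

The adaptive variant of [1] starts with $L=L_0$ and a threshold $\vartheta>0$. Say that a round *fails* if it lowers $f$ by less than $\vartheta$. After a failure, $L$ is reduced by one. A failure at $L=1$ hands the model over to GIANT.

## 4 Convergence Guarantees

**Assumptions.**

1. Each $f_i$ is $C^2$, with $0\preceq\nabla^2f_i\preceq BI$.
2. The objective satisfies $\mu I\preceq\nabla^2f\preceq\Lambda I$, with $\mu>0$.
3. For some $\Gamma_*>0$, we have $\|\nabla f_i(w^*)\|\le\Gamma_*$ for all $i$.

As in [1], the analysis takes place on the event
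$$\mathcal C=\{\mu I\preceq\nabla^2f^k(w)\preceq\Lambda I\ \text{ for all }w\text{ and }k\}.$$
For a $\kappa$-strongly convex and $M$-smooth $f$, Lemma 4.1 of [1] asserts this event with $\mu=(1-\epsilon_0)\kappa$ and $\Lambda=(1+\epsilon_0)M$, where $\epsilon_0\le1/2$. Its proof treats one $w$ at a time, so we keep $\mathbb P(\mathcal C)$ explicit.

If every $f_i$ is $\mu$-strongly convex and $\Lambda=B$, then $\mathbb P(\mathcal C)=1$. The pointwise argument of [1] also suffices for least squares, where Hessians are constant. It suffices as well for logistic regression with ridge parameter $\kappa$, where $\kappa I\preceq\nabla^2f^k(w)\preceq\nabla^2f^k(0)$. In both cases $\mathbb P(\mathcal C)\ge1-\delta$ once $s\ge\frac{4B}{\kappa\epsilon_0^2}\log\frac{2dK}\delta$.

**Rate and floor.** Define
$$Q=\frac\Lambda\mu,\qquad\theta=\frac\beta Q\min\Big\{\alpha^\star,\frac1Q\Big\},\qquad\chi_L=\min\Big\{Q,\ 1+\frac1{\theta L}\Big\},\qquad\varepsilon=\frac{\beta}{8\sqrt{\chi_L}}.$$
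For $\delta\in(0,1)$, put
$$\eta=\Gamma_*\sqrt{\frac{3\log(4K/\delta)}s},\qquad E=\frac{4\eta^2}{\varepsilon^2\mu},\qquad G(w)=\max\{E,F(w)\},\qquad G_0=G(\bar w_0).$$

**Sample size.** Let $J=1+\lceil\log_2(9Q^2G_0/E)\rceil$ and $\iota=\log(4KJ/\delta)$. For general losses we require
$$s\ge\frac{256B}{\mu\varepsilon^2}\Big(d\log\frac{17B}{\mu\varepsilon}+\iota\Big).\tag{S1}$$
A *linear model* has $f_i(w)=\varphi_i(x_i^\top w)+h(w)$ with $\|x_i\|\le1$ and $0\le\varphi_i''\le B$. For such models we may instead require
$$s\ge\frac{1600B^2}{\mu^2\varepsilon^2}\,\iota.\tag{S2}$$

The first lemma bounds both the progress of a worker and the distance it travels.

**Lemma 1.** *Let $u_0,\dots,u_\ell$ be generated by local steps on a $C^2$ function $\phi$ with $\mu I\preceq\nabla^2\phi\preceq\Lambda I$ and minimizer $u^*$. Put $\Delta_j=\phi(u_j)-\phi(u^*)$. Then*
$$\Delta_\ell\le e^{-\theta\ell}\Delta_0,\qquad\|u_\ell-u^*\|\le\sqrt Q\,e^{-\theta\ell/2}\|u_0-u^*\|,\tag{2}$$
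$$\sqrt{\Delta_0}\,\|u_\ell-u_0\|\le\frac1\beta\sqrt{\frac{2Q}\mu}\,(\Delta_0-\Delta_\ell).\tag{3}$$

*Proof.* See Appendix A. ∎

The second lemma controls the gradient errors uniformly.

**Lemma 2.** *Suppose Assumptions 1–3 hold, together with (S1), or with (S2) for a linear model. With probability at least $1-\delta$, every $k$ satisfies $\|e^k(w^*)\|\le\eta$ and*
$$\|e^k(w)\|\le\varepsilon\sqrt{\mu G(w)}\qquad\text{whenever }F(w)\le9Q^2G_0.\tag{4}$$

*Proof.* See Appendix E. ∎

The third lemma is deterministic and is the core of the analysis.

**Lemma 3.** *Suppose $\mathcal C$ and (4) hold, where $E$ may be any positive number. If a round of $\ell\ge L$ steps starts at $u$ with $F(u)\le G_0$ and ends at $v$, then*
$$F(v)\le\max\{E,\ e^{-\theta\ell/4}F(u)\}.$$

*Proof.* The proof is in Appendix A. Here is an outline.

1. Local steps decrease the mean of the local objective values. Only the averaging can increase it.
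2. By strong convexity, this increase is at most quadratic in the gradient errors, however far the workers drift. This settles long rounds.
3. In a short round, (3) bounds the drift by the decrease achieved. Averaging then undoes at most half of that decrease. ∎

**Theorem 1 (all $L\ge1$).** *Assume the hypotheses of Lemma 2. Let every round have at least $L$ steps, where the round lengths may be chosen adaptively. With probability at least $\mathbb P(\mathcal C)-\delta$, all synchronization times $t$ satisfy*
$$F(\bar w_t)\le\max\big\{e^{-\theta t/4}F(\bar w_0),\ E\big\},\qquad E=\frac{768\,\chi_L}{\beta^2}\cdot\frac{\Gamma_*^2\log(4K/\delta)}{\mu s}.$$

*Proof.* On the intersection of $\mathcal C$ with the event of Lemma 2, apply Lemma 3 to successive rounds. Its conclusion preserves the condition $F\le G_0$. ∎

**Remark 1.** The floor is reached within $\lceil\frac4{\theta L}\log(G_0/E)\rceil$ rounds. For $\alpha^\star=1$ and constant $\beta$, the factor $\chi_L$ is of order $Q$ when $L\le Q$, of order $Q^2/L$ when $Q\le L\le Q^2$, and of order one after that.

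**Remark 2.** The bound also improves on [1] at $L=1$. Part 1 of Theorem 4.3 there has no additive term. However, it gives a contraction only while all local gradients are at least of order $Q^3\Gamma/\sqrt s$. This corresponds to the level $Q^6\Gamma^2/(\mu s)$, against $Q\Gamma_*^2/(\mu s)$ here.

**Remark 3.** The gain does not come from the larger sample size. If one grants a uniform bound $\|e^k\|\le\eta'$, of the kind used in [1], then Lemma 3 applies with $E=\eta'^2/(\varepsilon^2\mu)$ and no condition on $s$.

The rate and the floor in Theorem 1 are both attained.

**Theorem 2 (lower bounds).** *There is an absolute constant $c>0$ with the following property. Fix any $\beta,\alpha^\star,\mu,\Gamma_*,\delta,s,L$, any $K\ge2$, and any $Q\ge1400/\beta$. Each statement below holds for some starting point and some $C^\infty$ losses that satisfy Assumption 3 and $\mu I\preceq\nabla^2f_i\preceq Q\mu I$.*

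1. *The dimension is $O(\log(K/\delta))$, and with probability at least $1-\delta$,*
$$F(\bar w_t)\ge c\,\beta^2\chi_L\frac{\Gamma_*^2}{\mu s}\qquad\text{for all }t=L,2L,\dots$$
2. *For a given horizon $T$, the dimension is three, and all synchronization times $t\le T$ satisfy*
$$F(\bar w_t)\ge e^{-512\,\theta t/\beta}F(\bar w_0)>0.$$

*Proof.* See Appendix B. ∎

For constant $\beta$, the two floors differ only by a factor $O(\log(4K/\delta))$. The hard instances have rapidly varying Hessians. When this is excluded, the cancellation seen in the least-squares example returns.

**Theorem 3 (Lipschitz Hessians).** *In the setting of Theorem 1, let every round have exactly $L$ steps and let each $\nabla^2f_i$ be $M_2$-Lipschitz. Suppose that $\alpha^\star\le\frac32(1-\beta)$ and that $s$ is large enough for $E\le\mu^3/(128M_2^2)$. Put $\lambda_L=\min\{1,\alpha^\star(L-1)\}$, and let $t_0\ge\frac4\theta\log(G_0/E)$ be a synchronization time. With probability at least $\mathbb P(\mathcal C)-2\delta$, all synchronization times $t\ge t_0$ satisfy*
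$$\|\bar w_t-w^*\|\le\Big(1-\frac{\alpha^\star}2\Big)^{t-t_0}\sqrt{\frac{2E}\mu}+\Big(\frac{7B\Gamma_*}{\mu^2}+\lambda_L\frac{24M_2\Gamma_*^2}{\mu^3}\Big)\frac{\log(4dK/\delta)}s.$$

*Proof.* See Appendix C. ∎

**Remark 4.** Since $F(w)\le\frac\Lambda2\|w-w^*\|^2$, the floor is $\tilde O(s^{-2})$, uniformly in $L$. The example in Section 3.1 shows that the exponent is optimal. The condition on the cap covers all caps allowed in [1], and also $\alpha^\star=1$ when $\beta\le1/3$. The term containing $M_2$ vanishes at $L=1$. This is consistent with the logistic regression experiments of [1], where smaller $L$ gave a better final loss.

The next result explains the factor $d$ in (S1).

**Theorem 4 (dependence on the dimension).** *There is an absolute constant $Q$ with the following property. Let $K=2$, $L=1$, $\alpha^\star\le1/Q$, $s\ge1$ and $d=12s+2$. There are $C^\infty$ losses with $I\preceq\nabla^2f_i\preceq QI$, all minimized at $0$, and a starting point such that, for every partition, the iterates satisfy $\|\bar w_t\|\le4$ and reach a fixed point with $F=2$.*

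*Proof.* See Appendix D. ∎

**Remark 5.** For large $s$, this instance meets the condition $s\gtrsim(B/\kappa)\log(dK/\delta)$ of [1], and $\mathcal C$ holds surely. The gradient bound $\Gamma$ must be read on a bounded region, because it is infinite on $\mathbb R^d$ under strong convexity. Here it is $O(1)$ on a ball containing the whole run. At the fixed point, [1, Thm. 4.3(2)] would give $2\le2\rho_2+O(s^{-1/2})$ with $\rho_2<1$ independent of $s$. That statement therefore needs a further hypothesis.

Finally, Theorem 1 allows data-dependent round lengths, so it covers the adaptive method.

**Corollary 1.** *Assume the hypotheses of Theorem 1 with $L=1$. With probability at least $\mathbb P(\mathcal C)-\delta$, Adaptive LocalNewton switches to GIANT within*
$$\Big\lceil\frac4\theta\log\frac{G_0}E\Big\rceil+L_0\Big(1+\frac E\vartheta\Big)$$
*rounds, at a point where $F\le\max\{E,4\vartheta/\theta\}$.*

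*Proof.* After the number of rounds given by the first term, $F$ stays in $[0,E]$. From then on, at most $E/\vartheta$ consecutive rounds can succeed. The switch occurs at the $L_0$-th failure. If that round goes from $u$ to $v$ and $F(v)>E$, then Lemma 3 gives $\vartheta>F(u)-F(v)\ge\theta F(v)/4$. ∎

## 5 Conclusion

LocalNewton converges linearly for every number of local steps. Up to a logarithm, its worst-case floor is $\chi_L\Gamma_*^2/(\mu s)$, and Lipschitz Hessians reduce the dependence on $s$ to $s^{-2}$. We have not determined the optimal dependence on $\beta$, or the optimal condition-number factors in (S1), (S2) and Theorem 3.

## Appendix A: Auxiliary Lemmas and their Proofs

**Proof of Lemma 1.** Consider a step from $u_j$ with $g\ne0$. If $g=0$, the point does not move. The curvature bounds give
$$\mu\|p\|^2\le g^\top p,\qquad2\mu\Delta_j\le\|g\|^2\le\Lambda\,g^\top p.$$
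By smoothness, $\phi(u_j-\alpha p)\le\phi(u_j)-\alpha(1-\alpha Q/2)g^\top p$. Every $\alpha\le1/Q$ therefore passes (1), and the chosen step size is at least $\min\{\alpha^\star,1/Q\}$. Hence
$$\Delta_j-\Delta_{j+1}\ge\alpha\beta\,g^\top p\ge\frac{2\alpha\beta}Q\Delta_j\ge\theta\Delta_j.$$
Together with $\frac\mu2\|u_j-u^*\|^2\le\Delta_j\le\frac\Lambda2\|u_j-u^*\|^2$, this proves (2).

The curvature bounds also give $\|p\|\|g\|\le\sqrt Q\,g^\top p$. Thus
$$\alpha\|p\|\le\frac{\sqrt Q}\beta\cdot\frac{\Delta_j-\Delta_{j+1}}{\sqrt{2\mu\Delta_j}}\le\frac1\beta\sqrt{\frac{2Q}\mu}\big(\sqrt{\Delta_j}-\sqrt{\Delta_{j+1}}\big).$$
Sum over $j$ and use $\sqrt{\Delta_0}(\sqrt{\Delta_0}-\sqrt{\Delta_\ell})\le\Delta_0-\Delta_\ell$ to obtain (3). ∎

**Proof of Lemma 3.** Let $v^k$ be the last point of worker $k$, so that $v=\operatorname{avg}_kv^k$. Let $w_k^*$ minimize $f^k$. We may assume $F(v)>E$.

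*Step 1: the bound (4) applies at $v$.* Put $r=\sqrt{2G_0/\mu}$. Then $\|u-w^*\|\le r$, and $\|w_k^*-w^*\|\le\|e^k(w^*)\|/\mu\le r$. By (2), $\|v^k-w_k^*\|\le2\sqrt Q\,r$. Therefore $\|v-w^*\|\le3\sqrt Q\,r$ and $F(v)\le9Q^2G_0$. It follows that
$$\|e^k(v)\|\le\varepsilon\sqrt{\mu F(v)}\qquad\text{for all }k.$$

*Step 2: the cost of averaging.* Put $\Delta^k=f^k(u)-f^k(w_k^*)$, $D^k=f^k(u)-f^k(v^k)$ and $D=\operatorname{avg}_kD^k$. Since $\Delta^k\ge f^k(u)-f^k(w^*)$, inequality (2) gives
$$D\ge(1-e^{-\theta\ell})F(u).\tag{5}$$
Strong convexity gives $f^k(v)\le f^k(v^k)+\langle\nabla f^k(v),v-v^k\rangle-\frac\mu2\|v-v^k\|^2$. We average over $k$. The common vector $\nabla f(v)$ drops out because $\operatorname{avg}_k(v-v^k)=0$, so
$$F(v)\le F(u)-D+\operatorname{avg}_k\Big[\langle e^k(v),v-v^k\rangle-\frac\mu2\|v-v^k\|^2\Big].\tag{6}$$

*Step 3: long rounds.* Each bracket in (6) is at most $\|e^k(v)\|^2/(2\mu)\le\varepsilon^2F(v)/2$. By (5), $(1-\varepsilon^2/2)F(v)\le e^{-\theta\ell}F(u)$. Since $\varepsilon\le1/16$, this implies
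$$F(v)\le e^{\varepsilon^2-\theta\ell}F(u).\tag{7}$$
The lemma follows if $\theta\ell\ge2\varepsilon^2$.

*Step 4: short rounds.* Suppose $\theta\ell<2\varepsilon^2$, so in particular $\theta\ell<1$. Then $\chi_L=Q$, because otherwise $\chi_L\ge1/(\theta L)$ would give $\varepsilon^2\le\theta L/256$. By (7), $E<F(v)\le2F(u)$.

By convexity, $G\le2F(u)$ on the segment from $w^*$ to $u$. This segment has length at most $\sqrt{2F(u)/\mu}$. Integrating (4) along it yields, for every $k$,
$$\Delta^k\ge f^k(u)-f^k(w^*)\ge(1-2\varepsilon)F(u)\ge F(u)/2.$$
So (3) gives $\|u-v^k\|\le\frac2\beta\sqrt{Q/(\mu F(u))}\,D^k$. Using $\sum_ke^k(v)=0$ and $\varepsilon=\beta/(8\sqrt Q)$, we obtain
$$\operatorname{avg}_k\langle e^k(v),v-v^k\rangle=\operatorname{avg}_k\langle e^k(v),u-v^k\rangle\le\frac{2\sqrt2\,\varepsilon\sqrt Q}\beta\,D\le\frac D2.$$
Now (5), (6) and $1-e^{-\theta\ell}\ge\theta\ell/2$ give $F(v)\le(1-\theta\ell/4)F(u)$. ∎

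## Appendix B: Proof of Theorem 2

Multiplying all losses by a positive constant does not change the iterates, so we take $\mu=1$. Call a symmetric matrix *admissible* if $I\prec H\prec QI$. We first plan a trajectory on quadratic losses. We then alter the Hessians at finitely many points so that LocalNewton follows the plan.

### B.1 Tools

**Lemma 4.** *If $p\ne0$ and*
$$\|p\|^2\le\tfrac12g^\top p,\qquad\|g\|^2\le\tfrac Q2g^\top p,\tag{8}$$
*then $Hp=g$ for some admissible $H$.*

*Proof.* Put $r=g-\frac{Q+1}2p$. Then
$$\|r\|^2-\tfrac{(Q-1)^2}4\|p\|^2=\|g\|^2-(Q+1)g^\top p+Q\|p\|^2\le-g^\top p<0.$$
Choose a reflection or the identity $U$ with $\|r\|Up=\|p\|r$. Take $H=\frac{Q+1}2I+\frac{\|r\|}{\|p\|}U$. ∎

**Lemma 5.** *Let $\phi\in C^\infty$ have admissible Hessians everywhere. Let $\mathcal P$ be a finite set, with an admissible matrix $H_P$ for each $P\in\mathcal P$. Then some $\tilde\phi\in C^\infty$ has admissible Hessians everywhere, has the same values and gradients as $\phi$ on $\mathcal P$, and satisfies $\nabla^2\tilde\phi(P)=H_P$ for all $P\in\mathcal P$.*

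*Proof.* We use a standard logarithmic cutoff. Take a smooth $\sigma:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For small $\gamma>0$, put $\psi(r)=\sigma(\gamma\log(r/\gamma))$. Then $\psi=1$ near zero, $\psi=0$ for $r\ge\gamma$, and $|r\psi'|+|r^2\psi''|=O(\gamma)$.

For each $P$, add to $\phi$ the function
$$\tfrac12\psi(\|w-P\|)\,(w-P)^\top\big(H_P-\nabla^2\phi(P)\big)(w-P).$$
For small $\gamma$ the supports are disjoint, and the values, gradients and Hessians on $\mathcal P$ are as required. On the support around $P$, the new Hessian equals $\psi H_P+(1-\psi)\nabla^2\phi(P)+O(\gamma)$. This is admissible for small $\gamma$. ∎

For a strictly convex function, the step sizes passing (1) form an interval, whose right end is the only positive point of equality. So the line search returns $\alpha$ in either of two cases:

- $\alpha=\alpha^\star$ and (1) holds;
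- $\alpha<\alpha^\star$ and (1) holds with equality.

For a planned direction $p$, both conditions involve only values and gradients at the two ends of the step. Lemma 5 preserves them when both ends lie in $\mathcal P$.

**Lemma 6.** *Let $m=\lceil96\log(K/\delta)\rceil$. There are $b_1,\dots,b_n\in\mathbb R^m$ with $\|b_i\|\le1$ and $\sum_ib_i=0$ such that, with probability at least $1-\delta$, every block $S$ of the partition has $\|b_S\|^2\ge1/(384s)$.*

*Proof.* Take independent uniform $\xi_i\in\{\pm1\}^m$ and put $b_i=(\xi_i-\xi_{[n]})/(2\sqrt m)$. For fixed $S$, the coordinates of $\xi_S-\xi_{[n]}$ are independent Rademacher sums with variance $\frac1s-\frac1n\ge\frac1{2s}$. Their fourth moments are at most three times the squared variance. By the Paley–Zygmund inequality, each has square at least $1/(4s)$ with probability at least $1/12$.

By Chernoff's bound, at least $m/24$ coordinates do so, except with probability $e^{-m/96}\le\delta/K$. In that case $\|b_S\|^2\ge1/(384s)$. Take a union bound over the blocks, and then fix the $\xi_i$ by Fubini's theorem. ∎

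Call a block *good* if it satisfies this bound, and call a partition good if all its blocks are.

### B.2 A slow step

Put $\alpha=\min\{\alpha^\star,16/Q\}$. Then $\alpha\le\beta$ and $\alpha\le16Q\theta/\beta$. For a parameter $\tau\in(0,\alpha]$, define
$$N=\frac{Q\tau}\alpha,\qquad\omega=\begin{cases}0&\text{if }\alpha=\alpha^\star,\\[2pt]\dfrac{2\tau(2-2\beta-\tau)}{(2-\tau)(2\beta-\tau)}&\text{otherwise,}\end{cases}\qquad\nu=\sqrt{\frac{2\omega}Q}.$$
Note that $0\le\omega\le2\tau/\beta$. On $\mathbb R\times\mathbb R^m\times\mathbb R^m$, let
$$q(x,y,z)=x^2+\|y\|^2+\tfrac Q4\|z\|^2,\qquad A=\nabla^2q.$$

**Lemma 7.** *Suppose $N\ge8$, $y\ne0$, $\|z\|=\nu\|y\|$ and $x^2\le N\|y\|^2/8$. For some admissible $H$, the step on $q$ with direction $H^{-1}\nabla q$ and line search (1) is*
$$(x,y,z)\mapsto\big(x,\ (1-\tau)y,\ -(1-\tau)z\big).$$

*Proof.* Put $v=(0,\tau y,(2-\tau)z)$ and $g=\nabla q=(2x,2y,\frac Q2z)$. Since $\alpha=16/Q$ whenever $\omega>0$,
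$$\begin{aligned}g^\top v&=(2\tau+(2-\tau)\omega)\|y\|^2\ge(2\tau+\omega)\|y\|^2,\\ \|v\|^2&\le(\tau^2+8\omega/Q)\|y\|^2\le\tfrac\alpha2g^\top v,\\ \|g\|^2&=4x^2+(4+Q\omega/2)\|y\|^2\le(N+Q\omega/2)\|y\|^2\le\tfrac Q{2\alpha}g^\top v.\end{aligned}$$
So $p=v/\alpha$ satisfies (8), and Lemma 4 provides $H$.

At step size $\alpha$, the test (1) reads $v^\top Av\le2(1-\beta)g^\top v$, that is,
$$2\tau^2+(2-\tau)^2\omega\le2(1-\beta)\big(2\tau+(2-\tau)\omega\big).$$
If $\alpha=\alpha^\star$, then $\omega=0$ and this holds. Otherwise it holds with equality, by the choice of $\omega$. In both cases the line search returns $\alpha$. ∎

**Proof of part 2.** Take $m=1$ and $\tau=8\alpha/Q$, so that $N=8$. Start at $(0,1,\nu)$ and plan $T$ steps by Lemma 7. The planned points are distinct. Apply Lemma 5 to $q$, with $\mathcal P$ consisting of these points and the origin, and let every $f_i$ be the resulting function. Then $F(\bar w_t)=(1-\tau)^{2t}F(\bar w_0)$. The claim follows from $1-\tau\ge e^{-2\tau}$ and $\tau\le128\theta/\beta$. ∎

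### B.3 Proof of part 1

Take $\tau=\min\{\alpha,1/(2L)\}$. Then $(1-\tau)^L\ge1/2$, and
$$N=\min\Big\{Q,\frac Q{2\alpha L}\Big\}\ge\frac\beta{32}(\chi_L-1).\tag{9}$$

**Case 1: $N\ge8$.** Put $a_i=\Gamma_*\sqrt{\beta/18}\,b_i$ and
$$f_i^0(w)=q\big(w-(0,a_i,\nu a_i)\big).$$
The mean of these losses is $q$ plus a constant. Block $S$ sees $q$ centered at $(0,a_S,\nu a_S)$, plus a constant. Moreover,
$$\|\nabla f_i^0(0)\|^2=(4+Q\omega/2)\|a_i\|^2\le\frac{18}\beta\|a_i\|^2\le\Gamma_*^2.$$
Good blocks have $\|a_S\|\ge a$, where $a^2=\beta\Gamma_*^2/(18\cdot384s)$. Start at $\bar w_0=(x_0,0,0)$ with $x_0=a\sqrt{N/288}$.

*The first step records the block.* At $\bar w_0$, prescribe for sample $i$ the Hessian $\operatorname{diag}(h_i,3I,\frac{3Q}4I)$, with $h_i\in(3,4)$. These matrices dominate $A$. Hence $p^\top Ap\le g^\top p$, and the step size $\alpha^\star$ is accepted. The first coordinate of the worker holding $S$ becomes
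$$x_S=x_0(1-2\alpha^\star/h_S)\in(x_0/3,\ x_0).$$
Its other coordinates, measured from its own center, are multiplied by $1-2\alpha^\star/3\ge1/3$.

For an unordered partition $\pi$, put $x_\pi=\frac1K\sum_{S\in\pi}x_S$. The rational functions $h\mapsto1/h_S$ have poles on different hyperplanes, so they are linearly independent. Since $K\ge2$, a generic choice of $h$ makes all the numbers $x_S$ and $x_\pi$ distinct. Fix such an $h$.

*The rest of the first round.* For each good block, plan $L-1$ steps by Lemma 7, in coordinates measured from its center. The lemma applies because $\|y\|\ge a/6$ throughout and $x_S^2\le x_0^2=N(a/6)^2/8$. In the original coordinates the worker ends at $(x_S,c_1a_S,c_2a_S)$, where $c_1,c_2$ do not depend on $S$. Since $\sum_{S\in\pi}a_S=0$, a good partition $\pi$ gives $\bar w_L=(x_\pi,0,0)$.

*Later rounds.* For each good $\pi$ and each $S\in\pi$, plan $L$ steps by Lemma 7 from $(x_\pi,0,0)$. The same cancellation returns the average to $(x_\pi,0,0)$. This round therefore repeats forever.

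*Realizing the plan.* Whenever the plan for a block $S$ uses a matrix $H$ at a point, prescribe $H$ there for all $i\in S$. These prescriptions do not conflict. For a fixed $i$, the first coordinate of the point identifies the starting point, or one block $S\ni i$, or one partition and hence its block containing $i$. Within the plan of one block, the distance of $y$ from the center strictly decreases.

Apply Lemma 5 to each $f_i^0$, with $\mathcal P$ consisting of the origin and both ends of all planned steps. Keep the old Hessian wherever none is prescribed. Then $w^*=0$, Assumption 3 holds, and LocalNewton follows the plan on every good partition. For $t=L,2L,\dots$,
$$F(\bar w_t)=x_\pi^2\ge\frac{x_0^2}9=\frac{Na^2}{2592}.$$
By (9) and $N\ge8$, we have $N\ge\beta\chi_L/33$. This proves the bound.

**Case 2: $N<8$.** Now (9) gives $\chi_L\le257/\beta$ and $\alpha^\star L>Q/16$. For $w=(x,y)\in\mathbb R\times\mathbb R^m$, put
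$$r=\frac{\Gamma_*}{6\sqrt{384s}},\qquad\rho(w)=\sqrt{\|w\|^2+r^2},\qquad f_i(w)=\|w\|^2+\frac x3\big(\rho(w)-r\big)-\Gamma_*b_i^\top y.$$
The Hessian of $x\rho(w)$ has norm at most $2\|\nabla\rho\|+|x|/\rho\le3$. Hence $I\preceq\nabla^2f_i\preceq3I$. Also $\nabla f_i(0)=(0,-\Gamma_*b_i)$, so $w^*=0$ and Assumption 3 holds.

On a good partition, each local minimizer $w_k^*=(x_k,y_k)$ satisfies $\|w_k^*\|\ge\Gamma_*\|b_{S_k}\|/3\ge2r$. Stationarity in $x$ gives
$$-x_k=\frac16\Big(\rho(w_k^*)-r+\frac{x_k^2}{\rho(w_k^*)}\Big)\ge\frac{\|w_k^*\|}{12}.$$
Put $\hat w=\operatorname{avg}_kw_k^*$ and $R=\operatorname{avg}_k\|w_k^*\|\ge2r$. Then $R/12\le\|\hat w\|\le R$.

Apply (2) with curvature bounds $1$ and $3$. In one round, each worker's distance to its minimizer is multiplied by at most
$$\sqrt3\,e^{-\beta\alpha^\star L/18}\le\sqrt3\,e^{-\beta Q/288}\le\tfrac1{72}.$$
Thus $\|\bar w_t\|\le2R$ implies $\|\bar w_{t+L}-\hat w\|\le R/24$. Start from $\bar w_0=0$. By induction, $R/24\le\|\bar w_t\|\le2R$ for $t=L,2L,\dots$. Hence $F(\bar w_t)\ge r^2/288$, which proves the bound because $\beta\chi_L\le257$. ∎

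## Appendix C: Proof of Theorem 3

Put $H_*=\nabla^2f(w^*)$ and $\epsilon_H=2B\sqrt{\log(2dK/\delta)/s}$. By Fact 3 in Appendix E, with probability at least $1-\delta$ we have $\|\nabla^2f^k(w^*)-H_*\|\le\epsilon_H$ for all $k$. We work on this event, on $\mathcal C$, and on the event of Lemma 2.

Write $\alpha=\alpha^\star$, $R=\sqrt{2E/\mu}$, $b=\eta/\mu\le R$ and $g_k=\nabla f^k(w^*)$. By hypothesis, $M_2R/\mu\le1/8$. By Theorem 1, every round from time $t_0$ on starts within distance $R$ of $w^*$.

*One local step.* At $w=w^*+u$, Taylor's formula gives $\nabla f^k(w)=g_k+\nabla^2f^k(w)u+\zeta$ with $\|\zeta\|\le\frac{M_2}2\|u\|^2$. The Newton direction $p$ therefore satisfies
$$\|p-u\|\le b+\frac{M_2}{2\mu}\|u\|^2,\qquad\|p-u-H_*^{-1}g_k\|\le\frac{\epsilon_Hb}\mu+\frac{M_2}\mu\Big(b+\frac{\|u\|}2\Big)\|u\|.\tag{10}$$
The second bound uses $\|X^{-1}-Y^{-1}\|\le\|X-Y\|/\mu^2$ for $X,Y\succeq\mu I$.

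Suppose $\|u\|\le3R$. Then $\|p-u\|\le b+\|u\|/2$, so $\|p\|\le6R$ and $M_2\|p\|\le\mu$. The cubic Taylor bound gives
$$f^k(w-\alpha p)\le f^k(w)-\alpha\Big(1-\frac\alpha2-\frac{\alpha^2}6\Big)g^\top p\le f^k(w)-\alpha\beta\,g^\top p.$$
The cap is thus accepted, and $\|u-\alpha p\|\le(1-\alpha/2)\|u\|+\alpha b$.

*One round.* Let $u_j^k$ be worker $k$'s displacement from $w^*$ after $j$ steps of the round. Put $\bar u_j=\operatorname{avg}_ku_j^k$ and $A_j=(1-\alpha/2)^j\|\bar u_0\|\le R$. Induction gives
$$\|u_j^k\|\le A_j+2b\big(1-(1-\alpha/2)^j\big)\le3R.$$
For $j\le L-1$, it follows that $\|u_j^k\|\le A_j+2\lambda_Lb$. Hence
$$\Big(b+\frac{\|u_j^k\|}2\Big)\|u_j^k\|\le\Big(2b+\frac{A_j}2\Big)(A_j+2\lambda_Lb)\le\frac72RA_j+4\lambda_Lb^2.$$
The second bound in (10) is then at most $A_j/2+\Xi$, where $\Xi=(\epsilon_Hb+4\lambda_LM_2b^2)/\mu$.

Since $\sum_kg_k=0$, the terms $H_*^{-1}g_k$ cancel in the average. This gives
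$$\|\bar u_{j+1}\|\le(1-\alpha)\|\bar u_j\|+\frac\alpha2A_j+\alpha\Xi.$$
A second induction gives $\|\bar u_j\|\le A_j+(1-(1-\alpha)^j)\Xi$ for $j\le L$.

Put $\rho=(1-\alpha/2)^L$. The function $x\mapsto1-(1-x)^L$ is concave on $[0,1]$ and vanishes at zero, so $1-(1-\alpha)^L\le2(1-\rho)$. Therefore
$$\|\bar u_L\|\le\rho\|\bar u_0\|+2(1-\rho)\Xi.$$
Iterating over rounds yields $\|\bar w_t-w^*\|\le(1-\alpha/2)^{t-t_0}R+2\Xi$. Substituting $b$ and $\epsilon_H$ completes the proof. ∎

## Appendix D: Proof of Theorem 4

Write $w=(x,y,z)\in\mathbb R\times\mathbb R^{12s}\times\mathbb R$. By Hoeffding's inequality, a Hamming ball of radius $3s$ contains at most a fraction $e^{-3s/2}\le4^{-s}$ of $\{\pm1\}^{12s}$. There are at most $4^s$ unordered partitions $\pi$. Greedy selection and normalization thus give unit vectors $v_\pi\in\mathbb R^{12s}$ at pairwise distance at least one.

Put $P_\pi=(1,v_\pi,0)$. Let $\xi_i^\pi$ equal $1$ on one block of $\pi$ and $-1$ on the other. Fix a smooth radial function $\psi$ with values in $[0,1]$, equal to one near the origin and supported in the open ball of radius $1/2$. Define
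$$f_i^0(w)=\|w\|^2+c_0\,z\sum_\pi\xi_i^\pi\,\psi(w-P_\pi).$$
The summands have disjoint supports. For a small absolute constant $c_0\le1$, we therefore have $I\prec\nabla^2f_i^0\prec3I$. Take $Q=\max\{715,36/c_0^2\}$.

Every $f_i^0$ is minimized at $0$, and their mean is $\|w\|^2$. On the hyperplane $z=0$, each block gradient has the form $g=(2x,2y,\gamma)$ with $|\gamma|\le c_0$. At $P_\pi$, the two blocks of $\pi$ have $\gamma=c_0$ and $\gamma=-c_0$.

Since $\alpha^\star\le1/Q$, every step size equals $\alpha^\star$, by the proof of Lemma 1. It remains to plan the directions.

*Recording the partition.* Start at $(4,0,0)$, and prescribe there the Hessians $h_iI$ with $h_i\in(8,9)$. Then $\bar w_1=(r_\pi,0,0)$, where
$$r_\pi=4\Big(1-\alpha^\star\sum_{S\in\pi}\frac1{h_S}\Big)\in(3,4).$$
As in Appendix B.3, a generic $h$ makes these numbers distinct.

*Moving to $P_\pi$.* Put $u=\bar w_1-P_\pi$, $T=\lceil10/\alpha^\star\rceil$ and $\tau=1/(T\alpha^\star)\in[\frac1{11},\frac1{10}]$. Let both workers use $p=\tau u$ for $T$ steps, which takes them to $P_\pi$. Along the segment,
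$$g^\top u\ge2P_\pi^\top u=2(r_\pi-2)\ge2,\qquad\|u\|^2\le10,\qquad\|g\|^2\le65.$$
Hence $\|p\|^2\le\tau\le g^\top p/2$ and $\|g\|^2\le Q\tau\le Qg^\top p/2$. This is (8).

*Staying at $P_\pi$.* Let each worker use $p=(0,0,\gamma/2)$. Then $g^\top p=c_0^2/2$, $\|p\|^2=c_0^2/4$ and $\|g\|^2\le9$, so (8) holds again. The two directions cancel.

The segments for different partitions are disjoint, because the unit vectors $v_\pi$ are distinct and so are the numbers $r_\pi$. Each sample therefore receives at most one prescribed Hessian at each point. Lemmas 4 and 5 realize all the plans at once, with the origin included in $\mathcal P$. The iterates have norm at most $4$ and stop at $P_\pi$, where $F(P_\pi)=2$. ∎

## Appendix E: Concentration Inequalities

Let $S$ be a uniformly random subset of $[n]$ of size $s$. We use three known results.

**Fact 1** ([15, Thm. 4]; vector form in [16]). Let $\mathbf c\in\mathbb R^n$ count how often each index occurs in a uniform sample of size $s$. For convex $\Phi:\mathbb R^n\to\mathbb R$, the value of $\mathbb E\Phi(\mathbf c)$ without replacement is at most its value with replacement.

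**Fact 2** ([17]). Independent, centered, bounded random vectors $Y_j$ in a Hilbert space satisfy $\mathbb E\cosh(\lambda\|\sum_jY_j\|)\le\prod_j\mathbb E(e^{\lambda\|Y_j\|}-\lambda\|Y_j\|)$ for $\lambda>0$. With Fact 1, this gives Bernstein's inequality in the following form. If fixed vectors $Y_1,\dots,Y_n$ sum to zero, $\|Y_i\|\le b$ and $\frac1n\sum_i\|Y_i\|^2\le\sigma^2$, then
$$\mathbb P(\|Y_S\|>t)\le2\exp\Big(-\frac{st^2}{2(\sigma^2+bt/3)}\Big).\tag{11}$$

**Fact 3** ([16, Thm. 1]). If symmetric $d\times d$ matrices $Y_1,\dots,Y_n$ sum to zero and $\|Y_i\|\le B$, then $\mathbb P(\|Y_S\|>t)\le2d\exp(-st^2/(4B^2))$.

**Proof of Lemma 2.** If $\eta\ge\Gamma_*$, then $\|e^k(w^*)\|\le\eta$ always holds. Otherwise, (11) with $b=\sigma=\Gamma_*$ shows that it fails with probability at most $\delta/(2K)$ for each $k$.

For $0\le j<J$, let $\Omega_j=\{F\le2^jE\}$. This set lies in the ball of radius $r_j=\sqrt{2^{j+1}E/\mu}$ around $w^*$. We claim that, for each pair $(k,j)$,
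$$\sup_{w\in\Omega_j}\|e^k(w)-e^k(w^*)\|\le\frac{\varepsilon\mu r_j}4\tag{12}$$
fails with probability at most $2e^{-\iota}=\delta/(2KJ)$.

The claim implies the lemma. By a union bound, all these estimates hold together with probability at least $1-\delta$. If $F(w)\le9Q^2G_0$, take the smallest $j$ with $w\in\Omega_j$. Then $2^jE\le2G(w)$, so $\mu r_j\le2\sqrt{\mu G(w)}$. Adding $\eta=\frac\varepsilon2\sqrt{\mu E}$ to (12) gives (4).

*The claim under (S1).* The map $e^k$ is $B$-Lipschitz. Choose a net in $\Omega_j$ of radius $\varepsilon\mu r_j/(8B)$ and size at most $(17B/(\mu\varepsilon))^d$. It suffices to bound the deviation by $t=\varepsilon\mu r_j/8$ at each net point $w$.

Put $X_i=\nabla f_i(w)-\nabla f_i(w^*)$, so that $\|X_i\|\le Br_j$. Convexity and smoothness give
$$\|X_i\|^2\le2B\big(f_i(w)-f_i(w^*)-\langle\nabla f_i(w^*),w-w^*\rangle\big).$$
Hence $\frac1n\sum_i\|X_i\|^2\le2BF(w)\le B\mu r_j^2$. Apply (11) to the centered $X_i$, with $b=2Br_j$ and $\sigma^2=B\mu r_j^2$. Since $bt/3\le\sigma^2$, the failure probability at $w$ is at most $2\exp(-s\mu\varepsilon^2/(256B))$. Condition (S1) and a union bound over the net prove the claim.

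*The claim under (S2).* The common term $h$ cancels in $e^k$. For $u,v$ in the unit ball, put
$$a_i(u)=\frac{\varphi_i'(x_i^\top(w^*+r_ju))-\varphi_i'(x_i^\top w^*)}{Br_j},\qquad b_i(v)=x_i^\top v.$$
Both lie in $[-1,1]$. The left side of (12) is at most $Br_jW$, where
$$W=\sup_{u,v}\Big[\frac1s\sum_{i\in S_k}a_i(u)b_i(v)-\frac1n\sum_{i=1}^na_i(u)b_i(v)\Big].$$

First sample with replacement. The linear class $b$ has Rademacher complexity at most $1/\sqrt s$, where the complexity is defined without absolute values. By the contraction principle, composing coordinatewise with 1-Lipschitz functions does not increase this complexity. The same bound therefore holds for $a$.

Now $ab=\frac14(a+b)^2-\frac14(a-b)^2$, and $t\mapsto\pm t^2/4$ is 1-Lipschitz on $[-2,2]$. So the product class has complexity at most $4/\sqrt s$, and symmetrization gives $\mathbb EW\le8/\sqrt s$.

Changing one draw changes $W$ by at most $2/s$. The bounded-differences estimate gives
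$$\mathbb Ee^{\lambda W}\le\exp\Big(\frac{8\lambda}{\sqrt s}+\frac{\lambda^2}{2s}\Big)\qquad(\lambda>0).$$
Since $e^{\lambda W}$ is convex in the count vector, Fact 1 transfers this bound to sampling without replacement. With probability at least $1-e^{-\iota}$,
$$W\le\frac{8+\sqrt{2\iota}}{\sqrt s}\le10\sqrt{\frac\iota s}\le\frac{\varepsilon\mu}{4B},$$
where the last inequality is (S2). This proves (12). ∎
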